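\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\fl}{fl}
\newcommand{\ee}{\dot{\varepsilon}}
\newcommand{\tu}{\dot{\tau}}
\newcommand{\mA}{\dot{m}_A^+}
\newcommand{\mP}{\dot{m}_P^+}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tg}{$\mathcal{TG}$}

\title{A Short Proof of a Corrected\\ Two-Grid Rounding-Error Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the rounding-error estimate of McCormick and Tamstorf, in corrected form, for a two-grid cycle with one pre- and one post-relaxation step applied to a symmetric positive definite system. The proof treats the cycle as three corrections, none of which can enlarge an inherited error in energy. The constant in the 2023 preprint needs amending, as two examples of order two in IEEE double precision show. Under the original hypotheses, we obtain a bound at least as sharp as the one that the original argument yields once repaired. We also recover the printed constant whenever it is at most one and the norm and rounding constant of the post-relaxation matrix obey explicit bounds.
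\end{abstract}

\section{Introduction and Notation}

We study the floating-point behavior of one two-grid (\tg) cycle, started from zero, for
\begin{equation}
Ay=r,
\label{ayr}
\end{equation}
where $A\in\R^{n\times n}$ is symmetric positive definite. McCormick, Benzaken, and Tamstorf \cite{MBT} analyzed the cycle with pre-relaxation only, and McCormick and Tamstorf \cite[Theorem~1]{MT} added post-relaxation. The proof in \cite{MT} compares the intermediate vectors with their exact counterparts in a list of seventeen estimates. Here we compare only the three iterates. Each computed correction is measured against the exact correction \emph{for the computed iterate}, so inherited errors pass through a matrix of energy norm at most one.

This separation of stability from local error is classical. It appears in the rounding-error analysis of stationary iterations \cite[Chapter~17]{Higham} and as ``Lady Windermere's fan'' for one-step methods \cite{HNW}. Related arguments treat iterative refinement \cite[Theorem~4.1]{MBT} and inexact coarsest-level solves \cite{VCS}. Mixed-precision $V$-cycles are also studied in \cite{Vacek}, which was not available to us for comparison. Our proof uses no result from these works other than the standard rounding models.

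The theorem in \cite{MT} (we always refer to the arXiv version) is false as printed, because its constant does not account fully for post-relaxation. Theorem~\ref{thm:tg} proves the estimate under the same hypotheses with that contribution corrected. Corollary~\ref{cor} shows that nothing is lost relative to the repaired argument of \cite{MT}. It also recovers the printed constant, when that is at most one, under two restrictions on post-relaxation. Remark~\ref{examples} shows that neither restriction can simply be dropped.

The setting is that of \cite{MT}. The interpolation matrix $P\in\R^{n\times n_c}$, $n_c<n$, has full rank, and $A_c=P^tAP$. These matrices are stored exactly and scaled so that $\|A\|=\|A_c\|=1$ in the Euclidean norm. With $\|w\|_A=\|A^{1/2}w\|$, the relaxation matrices $M,N$ and the coarse-level perturbation $B_c$ satisfy
\begin{equation}
\|I-MA\|_A<1,\qquad \|I-NA\|_A<1,\qquad \|I_c-B_c\|_{A_c}<1 .
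\label{hyp}
\end{equation}
Let $\ee$ be the unit roundoff. Let $m_A$ bound the number of nonzeros in a row of $A$, and $m_P$ the number in a row or column of $P$. With absolute values taken entrywise, put
\begin{gather*}
\kappa=\|A^{-1}\|,\qquad \kappa_c=\|A_c^{-1}\|,\qquad
\dot m_K^+=\frac{m_K+1}{1-(m_K+1)\ee}\quad(K=A,P),\\
\eta_A=\||A|\|,\qquad \eta_P=\||P|\|,\qquad \eta_M=\|M\|,\qquad \eta_N=\|N\|_A ,
\end{gather*}
where the denominators are positive, as usual. The scaling gives $\eta_A\ge1$, $\eta_P\ge\|P\|\ge1$, and the following relations, which we use without comment:
\begin{gather*}
\|Aw\|\le\|w\|_A\le\|w\|\le\kappa^{1/2}\|w\|_A,\\
\|Pw_c\|_A=\|w_c\|_{A_c},\qquad
\|w_c\|\le\kappa_c^{1/2}\|w_c\|_{A_c},\qquad
\|A_c^{-1}w_c\|_{A_c}\le\kappa_c^{1/2}\|w_c\| .
\end{gather*}

Section~\ref{models} lists the rounding models and Section~\ref{cycle} describes the cycle. Section~\ref{theory} contains the theorem, its proof, and the comparison with \cite{MT}. Section~\ref{conclusion} concludes.

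\section{Rounding-Error Models}
\label{models}

Write $\fl(\cdot)$ for a computed result. As in \cite{MT}, we use the standard bounds \cite[Chapters~2 and~3]{Higham}, valid in the absence of overflow and underflow:
\begin{align}
\|\fl(w)-w\|&\le\ee\|w\|,\qquad \|\fl(v-w)-(v-w)\|\le\ee\|v-w\|,\label{round}\\
\|\fl(Aw-c)-(Aw-c)\|&\le\mA\ee\,(\|c\|+\eta_A\|w\|),\label{res}\\
\|\fl(Kw)-Kw\|&\le\mP\ee\,\eta_P\|w\|\qquad(K=P,P^t).\label{transfer}
\end{align}
Relaxation is modeled, again as in \cite{MT}, by constants $\alpha_M,\alpha_N$ with
\begin{equation}
\|\fl(Kw)-Kw\|\le\alpha_K\ee\|w\|\qquad(K=M,N).
\label{relax}
\end{equation}

\section{Two-Grid Cycle}
\label{cycle}

Algorithm~\ref{alg} is the cycle of \cite{MT}, with hats marking computed vectors. Only line~5 is free of rounding.

\begin{algorithm}[ht]
\caption{The \tg{} cycle in $\ee$-precision}
\label{alg}
\begin{algorithmic}[1]
\State $\hat r\gets\fl(r)$
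\State $\hat y_\mu\gets\fl(M\hat r)$ \Comment{Pre-relaxation}
\State $\hat r_\mu\gets\fl(A\hat y_\mu-\hat r)$ \Comment{Coarse-grid correction, lines 3--7}
\State $\hat r_c\gets\fl(P^t\hat r_\mu)$
\State $\hat d_c\gets B_cA_c^{-1}\hat r_c$
\State $\hat d\gets\fl(P\hat d_c)$
\State $\hat y_\nu\gets\fl(\hat y_\mu-\hat d)$
\State $\hat r_\nu\gets\fl(A\hat y_\nu-\hat r)$ \Comment{Post-relaxation, lines 8--10}
\State $\hat r_N\gets\fl(N\hat r_\nu)$
\State $\hat y\gets\fl(\hat y_\nu-\hat r_N)$
\end{algorithmic}
\end{algorithm}

Let $x=A^{-1}r$. In exact arithmetic, the iterates $0\mapsto y_\mu\mapsto y_\nu\mapsto y$ arise from three steps of the form
\begin{equation}
v\mapsto v^+=v-GA(v-x),\qquad G=M,\ \ PB_cA_c^{-1}P^t,\ \ N .
\label{step}
\end{equation}
Each has $\|I-GA\|_A\le1$. For $M$ and $N$ this follows from (\ref{hyp}). For the middle step we use the usual orthogonal splitting, as in \cite[Section~5]{MBT}. Given $e\in\R^n$, set $e_c=A_c^{-1}P^tAe$. Then $e-Pe_c$ is $A$-orthogonal to the range of $P$, so
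\begin{equation}
\|(I-GA)e\|_A^2=\|e-Pe_c\|_A^2+\|(I_c-B_c)e_c\|_{A_c}^2
\le\|e-Pe_c\|_A^2+\|e_c\|_{A_c}^2=\|e\|_A^2 .
\label{split}
\end{equation}
Hence every exact iterate $v$ satisfies
\begin{equation}
\|v-x\|_A\le\|x\|_A,\qquad \|v\|_A\le2\|x\|_A .
\label{exact}
\end{equation}
Finally, as in \cite{MT}, we assume that $\|y-x\|_A\le\rho_{tg}^*\|x\|_A$ for some $\rho_{tg}^*<1$.

\section{Finite Precision Two-Grid Theory}
\label{theory}

Introduce the abbreviations
\begin{gather*}
\tu=\kappa^{1/2}\ee,\qquad \omega=\kappa_c^{1/2}\eta_P\ge1,\qquad \sigma=\omega\mP\ee,\qquad
\beta=(\eta_M+\alpha_M(1+\ee))\ee,\\
R(t)=\ee+\mA\ee\,(1+\ee+\eta_At).
\end{gather*}
In this notation, the first four parameters of \cite{MT} are
\begin{align*}
C_0&=R(\eta_M+\beta)+\eta_A\beta, & C_1&=\omega C_0+\sigma(1+\eta_A\eta_M+C_0),\\
C_2&=2C_1+2\sigma(1+C_1), & C_3&=C_2+\tu(2+C_2)+(1+\ee)\beta .
\end{align*}
For post-relaxation we use
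\[
Q=R\bigl(\kappa^{1/2}(2+C_3)\bigr),\qquad D=\eta_NQ+\alpha_N\ee\,(1+C_3+Q).
\]

\begin{thm}[Two-Grid Error Estimate]
\label{thm:tg}
Under the assumptions of Sections~1--3, the result $\hat y$ of one \tg{} cycle for (\ref{ayr}) in $\ee$-precision satisfies
\begin{equation}
\|\hat y-A^{-1}r\|_A\le(\rho_{tg}^*+\delta_{\rho_{tg}})\|A^{-1}r\|_A,\qquad
\delta_{\rho_{tg}}=C_3+D+\tu(2+C_3+D).
\label{main}
\end{equation}
\end{thm}

If $r=0$, every vector in the cycle vanishes. Otherwise, dividing all exact and computed vectors by $\|x\|_A$ preserves (\ref{round})--(\ref{relax}), so we take $\|x\|_A=1$ in the proof. It rests on one observation.

\begin{lem}
\label{lem}
Let $v\mapsto v^+$ be one of the steps (\ref{step}), with $\|x\|_A=1$. If computed vectors $\hat v$ and $\hat g$ satisfy $\|\hat v-v\|_A+\|\hat g-GA(\hat v-x)\|_A\le s$, then
\[
\|\fl(\hat v-\hat g)-v^+\|_A\le s+\tu(2+s).
\]
\end{lem}

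\begin{proof}
Since $\|I-GA\|_A\le1$, the vector
\[
\hat v-\hat g-v^+=(I-GA)(\hat v-v)-\bigl(\hat g-GA(\hat v-x)\bigr)
\]
has energy norm at most $s$. By (\ref{round}) and (\ref{exact}), rounding adds at most $\tu\|\hat v-\hat g\|_A\le\tu(2+s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tg}]
We have $\|r\|\le1$, so $\|\hat r-r\|\le\ee$ and $\|\hat r\|\le1+\ee$. By (\ref{res}), both residual evaluations therefore obey
\begin{equation}
\|\fl(A\hat v-\hat r)-A(\hat v-x)\|\le R(\|\hat v\|).
\label{R}
\end{equation}

\begin{itemize}
\item \emph{Pre-relaxation.} By (\ref{relax}), $\|\hat y_\mu-y_\mu\|\le\eta_M\ee+\alpha_M\ee(1+\ee)=\beta$.

\item \emph{Coarse-grid correction.} Put $e=\hat y_\mu-x$ and $e_c=A_c^{-1}P^tAe$, so that $GAe=PB_ce_c$. Both $\|Ae\|$ and, by (\ref{split}), $\|e_c\|_{A_c}$ are at most $\|e\|_A\le1+\beta$. Since $\|\hat y_\mu\|\le\eta_M+\beta$, bound (\ref{R}) gives $\|\hat r_\mu-Ae\|\le C_0-\beta$. Thus $\|\hat r_\mu\|\le1+C_0$, and (\ref{transfer}) gives
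\[
\|A_c^{-1}\hat r_c-e_c\|_{A_c}\le\kappa_c^{1/2}\|\hat r_c-P^tAe\|
\le\omega(C_0-\beta)+\sigma(1+C_0)\le C_1-\beta .
\]
In particular, $\|A_c^{-1}\hat r_c\|_{A_c}\le1+C_1$. Using $\|B_c\|_{A_c}\le2$ and (\ref{transfer}) again,
\[
\|\hat d-PB_ce_c\|_A\le2(C_1-\beta)+2\sigma(1+C_1)=C_2-2\beta .
\]
Lemma~\ref{lem} with $s=C_2$ now yields $\|\hat y_\nu-y_\nu\|_A\le C_3$.

\item \emph{Post-relaxation.} Put $e=\hat y_\nu-x$. By (\ref{exact}), $\|Ae\|\le1+C_3$ and $\|\hat y_\nu\|\le\kappa^{1/2}(2+C_3)$. Hence $\|\hat r_\nu-Ae\|\le Q$ by (\ref{R}), and (\ref{relax}) gives
\[
\|\hat r_N-NAe\|_A\le\eta_NQ+\alpha_N\ee\,(1+C_3+Q)=D .
\]
Lemma~\ref{lem} with $s=C_3+D$ yields $\|\hat y-y\|_A\le\delta_{\rho_{tg}}$.
\end{itemize}
Adding $\|y-x\|_A\le\rho_{tg}^*$ proves (\ref{main}).
\end{proof}

The rest of this section compares (\ref{main}) with \cite{MT}. The constant printed there is $C_3+C_4+C_5$, where
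\begin{align*}
C_4&=\eta_AC_3+\mA\bigl(\eta_A(2+C_3)\tu+\tu+\ee^2\bigr),\\
C_5&=\tu\bigl(2+C_3+\eta_NC_4+\ee(1+\kappa^{1/2}C_4)\bigr).
\end{align*}
Three steps near the end of its derivation need repair. In the numbering of \cite{MT}, estimate (4.14) omits the rounding error in $r$, estimate (4.16) loses the factor $\alpha_N$ present in (4.15), and the final display uses $C_4$ in place of the bound (4.16). With these repaired, that argument gives (\ref{main}) with $D$ replaced by
\[
D'=\eta_N(C_4+\ee)+\alpha_N\ee\bigl(1+\kappa^{1/2}(C_4+\ee)\bigr).
\]

\begin{cor}
\label{cor}
In all cases, $D\le\eta_NC_4+\alpha_N\ee(1+\ee+C_4)\le D'$. If, in addition,
\begin{equation}
C_4\le1,\qquad \eta_N\le1+\tfrac12\eta_P(\kappa_c/\kappa)^{1/2},\qquad \alpha_N\le\kappa^{1/2},
\label{range}
\end{equation}
then $\delta_{\rho_{tg}}\le C_3+C_4+C_5$, so the estimate of \cite{MT} holds as printed.
\end{cor}

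\begin{proof}
By definition, $C_4-Q=\eta_AC_3+\mA(\tu-\ee)-\ee$ and $C_3\ge2\omega C_0+2\ee+2\tu$. Therefore
\begin{equation}
C_3+Q\le C_4+\ee,\qquad Q+2\eta_A\omega C_0+3\tu\le C_4 ,
\label{slack}
\end{equation}
which proves the first claim.

Now assume (\ref{range}). From $1\ge C_4\ge C_3+3\tu\ge5\tu$ we get $C_3\le1$ and $\ee\le\tu\le\frac15$. Since $\mA\ee\le R(0)\le C_0$, we also have $Q\le R(3\kappa^{1/2})\le4\eta_A\kappa^{1/2}C_0$. Thus
\[
\eta_NQ\le Q+2\eta_A\omega C_0,\qquad
(1+\tu)\alpha_N\ee\,(1+C_3+Q)\le\tfrac65\cdot\tfrac{11}{5}\,\tu\le3\tu .
\]
By (\ref{slack}), $(1+\tu)D\le C_4+\tu\eta_NC_4$. Adding $C_3+\tu(2+C_3)$ to both sides proves the second claim.
\end{proof}

\begin{rem}
\label{examples}
The condition $C_4\le1$ holds whenever the printed bound guarantees convergence. Some restriction on each of $\eta_N$ and $\alpha_N$ is unavoidable. Both examples below use IEEE double precision, with $\ee=2^{-53}$, rounding to nearest, and no fused multiply-add. Both have $N=A^{-1}$, so that $\rho_{tg}^*=0$.

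\emph{Large $\eta_N$.} Let $\lambda=2^{-27}$, $\mathbf 1=(1,1)^t$, and
\[
A=\frac12\begin{pmatrix}1+\lambda&\lambda-1\\ \lambda-1&1+\lambda\end{pmatrix},\quad
P=2^{13}\mathbf 1,\quad M=I,\quad B_c=\frac{1-\lambda/2}{1-\lambda},\quad r=\lambda\mathbf 1 .
\]
The eigenvalues of $A$ are $\lambda$ and $1$, and $A_c=1$, so the hypotheses hold, with $x=\mathbf 1$. Lines 1--7 incur no rounding and give
\[
\hat y_\mu=\lambda\mathbf 1,\quad \hat r_\mu=\lambda(\lambda-1)\mathbf 1,\quad
\hat d=-(1-\lambda/2)\mathbf 1,\quad \hat y_\nu=(1+\lambda/2)\mathbf 1 .
\]
In line 8, the products $\frac12(1\pm\lambda)(1+\lambda/2)=\frac12(1\pm\lambda+\lambda/2\pm2^{-55})$ round to $\frac12(1\pm\lambda+\lambda/2)$. Their difference is $\lambda$, so $\hat r_\nu=0$. However accurately $N$ is applied, $\hat y=\hat y_\nu$, and the relative energy error is $2^{-28}$.

On the other hand, $m_A=m_P=2$, $\eta_A=\eta_M=1$, $\alpha_M=0$, $\omega=\kappa^{1/2}$, $\eta_N=2^{27}$, and $\tu=2^{-39.5}$. Substitution gives $C_3<36.1\tu$, $C_4<45.1\tu$, and $C_5<2.1\tu$. The printed bound is thus less than $84\tu<2^{-33}$, and it fails.

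\emph{Large $\alpha_N$.} Let $A=N=I\in\R^{2\times2}$, $M=I/2$, $P=(1,0)^t$, $B_c=1$, and $r=(0,1)^t$. Evaluate $Nw$ as $(2^{60}w+w)-2^{60}w$. This returns zero and satisfies (\ref{relax}) with $\alpha_N=1/\ee$. Then $\hat y=r/2$ has relative error $\frac12$. The printed bound does not involve $\alpha_N$, and with $m_A=m_P=1$ and $\alpha_M=0$ it is less than $52\ee$.
\end{rem}

\section{Conclusion}
\label{conclusion}

The corrected two-grid estimate follows from one residual bound and one lemma on energy-nonexpansive steps, each used twice. The post-relaxation part of the proof needs only (\ref{exact}) and a bound on the inherited error. It can therefore be repeated for further sweeps, with the current bound in place of $C_3$.

The correction leaves the qualitative two-grid conclusion of \cite{MT} intact. Suppose that $\eta_A$, $\eta_P$, $\eta_M$, $\eta_N$, $\alpha_M$, $\alpha_N$, $\mA$, $\mP$, and $\kappa_c/\kappa$ are bounded over a hierarchy of grids. Since $\ee\le\tu$, the quantity $\delta_{\rho_{tg}}$ in (\ref{main}) is then bounded by a fixed polynomial in $\tu$ with no constant term. This is the property that \cite{MT} invokes in passing to $V$-cycles and full multigrid by way of \cite{MBT,TBM}.

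\end{document}
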